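# Personalized Collaborative Learning with Optimal Information Exchange

Claude

*Autonomous unpublished manuscript*

## Abstract

Agents that seek personalized solutions need different things from the same peer, so one message may not serve them all. Zhang and Azizan (2026) showed that $n$ agents with heterogeneity $\delta$ and known density ratios can reduce their error by a factor $\max\{n^{-1},\delta\}$ if they communicate after every sample. They left open how much information must be exchanged. We determine the optimal error, up to absolute constants, for every collection of environments, linear objectives, and per-agent information budgets. The result covers all interactive protocols, once the sample size $t$ exceeds a polynomial threshold. The answer is the value of a convex program and is attained by a matrix-valued importance correction. For bounded density ratios, dimension $d$, and budget $B\ge d$, it becomes $(nt)^{-1}(1+rd/B)$, where $r\in[1,n]$ is a spectral quantity that we call the *affinity rank*. The same rate holds for $B\gtrsim d\log t$ bits if the ratios are also bounded below. For general environments, bits can be $\sqrt n$ times more expensive than information.

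## 1 Introduction

In federated learning (FL), every agent wants the same solution, and one summary of a peer's data is useful to everybody. Personalization breaks this symmetry. A hospital that helps a hundred others may have to reweight its records toward a hundred patient populations and evaluate them at a hundred models.

The method AffPCL of Zhang and Azizan (2026) handles this by sending every observation to a server, which reweights it for each recipient. Among its future directions, that paper asks for lower bounds on the information exchange behind a collaborative speedup. We study this question in the following setup.

1. **Personalized.** Each agent solves its own stochastic linear system.
2. **Collaborative.** Agents interact for any number of rounds, and everyone sees every message.
3. **Budgeted.** Over the whole run, each agent reveals a limited amount about its sample.

For well-conditioned systems with bounded density ratios, we show that the optimal error is of order
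$$
\frac1{nt}\Big(1+\frac{rd}{B}\Big),\qquad r=\frac{(\operatorname{tr}K^{1/2})^2}{\operatorname{tr}K}. \tag{1}
$$
Here $K$ is a Gram matrix built from the agents' environments and solutions. Thus personalization multiplies the cost of linear speedup by $r$.

Our contributions are as follows.

1. We prove a lower bound for arbitrary environments and unequal budgets, and match it up to absolute constants (Theorem 1).
2. We show how far the rate $t^{-1}\max\{n^{-1},\delta\}$ can be improved. For well-conditioned systems it is attainable with $d$ nats per agent in total, and at that budget no protocol beats it in the worst case. With bounded ratios, a $k$ times larger budget divides $\delta$ by $k$, and no more (Example 1 and Proposition 3).
3. We show that $\delta$ does not determine the cost of linear speedup. Systems with comparable pairwise distances can cost $O(d\log n)$ or $\Theta(dn)$ per agent, and the costs of environment and objective heterogeneity can multiply (Examples 2 and 3).
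4. We attain (1) in bits with three rounds when the ratios are bounded on both sides (Theorem 2). We also separate bits from information in general (Theorem 3).

### 1.1 Related work

**Personalized guarantees count samples or rounds.** AffPCL communicates at every step, as does the later method of Labbi et al. (2026), which needs no density ratios. Even et al. (2022) prove sample lower bounds under bounded bias between agents. Hanzely et al. (2020) and Yu et al. (2024) count rounds for regularized personalized objectives. Huang et al. (2022) count bits for discrete distributions with sparse heterogeneity. To our knowledge, no earlier result gives the trade-off between information and error for a given collection of agents in the present model.

**Distributed estimation mostly has one target.** For a common Gaussian mean, linear speedup costs order $d$ bits per agent (Garg et al., 2014; Braverman et al., 2016). Our lower bound follows the Fisher information method of Barnes et al. (2020) and Barnes and Özgür (2021). The latter paper uses our cost measure, and our Lemma 2 is a variant of its Theorem 1. Closest in form to (1) is the half-norm rate of Chen et al. (2021) for one discrete distribution. We borrow their square-root allocation after a pilot estimate. A sum of singular values also appears in the privacy bound of Li and Miklau (2013).

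**Importance weights are usually scalars.** Our estimator extends the balance heuristic of Veach and Guibas (1995) and the importance correction of AffPCL to matrix weights. It ends with a classical one-step correction (van der Vaart, 1998). We certify optimality through first-order conditions, as in optimal design (Kiefer, 1974). The new step is that one set of matrix weights gives both an optimal protocol and a family of systems that is hard for every protocol.

### 1.2 Problem formulation

There are $n\ge2$ agents. Agent $i$ has an environment $\mu^i$ on a standard Borel space and a unit objective weight $\theta^i\in\mathbb R^d$. Put $\mu^0=\frac1n\sum_i\mu^i$ and $\rho^i=d\mu^i/d\mu^0$, so that $\sum_i\rho^i=n$.

A *system* $P$ is an unknown conditional law, given the state $s$, of a matrix $M=[A\ \ \Phi]\in\mathbb R^{d\times2d}$ with $\|M\|\le1$. Independently of the others, agent $i$ holds a sample $X_i$ of $t$ independent pairs $(s,M)$ with $s\sim\mu^i$. Writing $\bar M^i=[\bar A^i\ \ \bar\Phi^i]$ for its mean matrix, the agent wants to solve
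$$
\bar A^ix_*^i=\bar\Phi^i\theta^i. \tag{2}
$$
This is the model of Zhang and Azizan with linear objectives, with $(s,M)$ as the state. For $\lambda\in(0,1]$, let $\mathcal P_\lambda$ contain the systems with $\operatorname{sym}(\bar A^i)\succeq\lambda I$ for all $i$. Set $z^i=(x_*^i,-\theta^i)$. Then $\bar M^iz^i=0$, $\|x_*^i\|\le1/\lambda$, and $1\le\|z^i\|\le2/\lambda$.

**Protocols.** The ratios $\rho^i$ and weights $\theta^i$ are public. Agents write on a board, which initially holds shared randomness, for any finite number of rounds. Each message is a randomized function of its author's sample and the board. The final board is $\Pi$, and agent $i$ outputs $\hat x^i(X_i,\Pi)$. A server with free broadcasts is a special case.

A protocol uses *$B_j$ nats* for agent $j$ if $I_P(X_j;\Pi)\le B_j$ for every $P\in\mathcal P_\lambda$. It uses *$B_j$ bits* if that agent's messages are prefix-free and have expected total length at most $B_j$ for every such $P$. The second condition implies the first (Lemma 1).

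**Loss.** For a probability vector $p$ over the agents, let
$$
\mathcal L(P)=\sum_ip_i\,\mathbb E\|\bar A^i(\hat x^i-x_*^i)\|^2 .
$$
The weighted mean squared error lies between $\mathcal L$ and $\mathcal L/\lambda^2$.

A *reference* is a measurable map $M_0(s)$ with $\|M_0(s)\|\le\frac12$ and $\operatorname{sym}(\bar A_0^i)\succeq2\lambda I$ for all $i$. We regard it as a noiseless system.

**Definition 1 (Optimal rate).** A function $R(P)$ is the *optimal rate* for given budgets if both of the following hold.

- **(U)** One protocol within the budgets has $\mathcal L(P)\le CR(P)$ for all $P\in\mathcal P_\lambda$.
- **(L)** For every reference $M_0$ and every protocol within the budgets, some $P\in\mathcal P_\lambda$ satisfies
$$
\sup_s\|\mathbb E_P[M\mid s]-M_0(s)\|\le t^{-1/5},\qquad \mathcal L(P)\ge c\max\{R(P),R(M_0)\}.
$$

The protocol in (L) may know $M_0$ and all the environments.

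**Terminology and notation.** Constants $C,c>0$ are absolute unless stated otherwise. Matrix inner products are Frobenius. Put
$$
k_j=B_j/d>0,\qquad \epsilon=\min\{1,k_1,\dots,k_n\},\qquad N=2nd/(\lambda\epsilon).
$$
*Throughout, $t\ge N^{C_0}$ for a sufficiently large absolute constant $C_0$.* For equal budgets we write $B$ and $k$. The heterogeneity levels are $\delta_{\rm env}=\max_{i,j}\|\mu^i-\mu^j\|_{\rm TV}$ and $\delta_{\rm obj}=\max_{i,j}\|\theta^i-\theta^j\|/2$.

**Roadmap.** Section 2 treats one beneficiary, and Section 3 treats all agents under bounded ratios. Section 4 gives the general theorem, and Section 5 turns to bits. All proofs are in the appendix.

## 2 Warm-up: A single beneficiary

Suppose only agent $i$ matters. Given a rough estimate $\tilde z^i$, each peer reports a slightly noisy sample mean of $\rho^i(s)M\tilde z^i$. The average report estimates the residual $\bar M^i\tilde z^i$, which agent $i$ then removes.

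**Proposition 1.** *If $p=e_i$ and every $B_j\ge d$, the optimal rate is $\|z^i\|^2\,\mathbb E_{\mu^0}[(\rho^i)^2]/(nt)$.*

This is the familiar importance sampling rate, and it is our baseline. One agent can get the whole benefit of collaboration from $d$ nats per peer. The difficulty is to serve everyone at once.

## 3 Introducing personalization: Affinity rank

Let $F(s)\in\mathbb R^{n\times2d}$ have rows $\sqrt{p_i}\,\rho^i(s)z^i$.

**Definition 2 (Affinity rank).** Let $K=\mathbb E_{\mu^0}[FF^T]$, that is,
$$
K_{ij}=\sqrt{p_ip_j}\;\mathbb E_{\mu^0}[\rho^i\rho^j]\;\langle z^i,z^j\rangle .
$$
The affinity rank is $r=(\operatorname{tr}K^{1/2})^2/\operatorname{tr}K$. It lies in $[1,\operatorname{rank}K]$.

**Proposition 2.** *Suppose $\rho^i\le\Gamma$ for all $i$, and each agent has $B\ge d$ nats. The optimal rate is*
$$
\frac{\operatorname{tr}K}{nt}\Big(1+\frac{rd}B\Big), \tag{3}
$$
*with the constant in (L) of order $1/\Gamma$.*

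So order $rd$ nats per agent are necessary and sufficient to match unlimited communication.

The examples below use uniform $p$ and the reference $M_0\equiv\frac13[I\ \ I]$, for which $z^i=(\theta^i,-\theta^i)$. The state is a vector $\omega\in\{0,\pm1\}^n$, and $\mu^i$ has density $f^i=1+\omega_i/2$ with respect to a symmetric law $\nu$. Then $\frac13\le\rho^i\le3$. Also, $\mathbb E_{\mu^0}[\rho\rho^T]$ lies between $\frac23$ and $2$ times $\mathbb E_\nu[ff^T]$ in the Loewner order, so we may compute with the latter.

**Example 1 (Independent deviations).** Let all $\theta^i$ be equal. Under $\nu$, let $\omega$ be uniform on $\{\pm1\}^n$ with probability $\delta$, and zero otherwise. Then $\delta_{\rm env}=\delta/4$ and $\mathbb E_\nu[ff^T]=\mathbf 1\mathbf 1^T+\frac\delta4I$. Hence $\operatorname{tr}K\asymp1$ and $r\asymp1+n\delta$, and the optimal rate is
$$
\frac1t\Big(\frac1n+\frac{\delta d}B\Big).
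$$
At $B=d$ this is the rate proved for AffPCL. At $\delta=1$, linear speedup costs order $nd$ per agent, as much as a separate message for every recipient.

**Example 2 (Distant agents that are cheap to serve).** Take an $n\times q$ sign matrix whose rows differ pairwise in at least $q/4$ positions. The Gilbert–Varshamov bound allows $q=O(\log n)$. Let $\omega$ be a random column with a random sign, and keep the objectives equal. All pairwise total variation distances are at least $1/8$, yet $r\le q+1$. Linear speedup costs only $O(d\log n)$ nats per agent.

**Example 3 (Heterogeneities multiply).** Let $n=q^2$ and $d\ge q$. Give agent $(a,b)$ the objective $e_b$ and the $a$-th environment of Example 1 with $q$ agents and $\delta=1$. Then $K$ is a Kronecker product of two matrices, each of affinity rank $\asymp q$. Either kind of heterogeneity alone gives $r\asymp\sqrt n$, while together they give $r\asymp n$.

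## 4 Introducing arbitrary environments: Matrix importance correction

With unbounded ratios, it matters which peer observes which states. We describe how agent $j$ spends its budget by an $n\times n$ matrix $Q_j$, chosen from
$$
\mathcal Q=\{(Q_1,\dots,Q_n):\ 0\preceq Q_j\preceq I,\ \operatorname{tr}Q_j\le k_j\}.
$$

**Definition 3 (Budgeted variance).** With $\dagger$ denoting the pseudoinverse, let
$$
\Sigma_Q(s)=\sum_j\rho^j(s)\,(e_je_j^T+Q_j),\qquad
V=\inf_{Q\in\mathcal Q}\mathbb E_{\mu^0}\langle F,\Sigma_Q^\dagger F\rangle. \tag{4}
$$

This is a convex program. The term $e_je_j^T$ records that an agent uses its own sample for free. The choice $Q_j=e_ie_i^T$ spends $d$ nats on agent $i$. The choice $Q_j=\mathbf 1\mathbf 1^T/n$ spends them on one message for everyone, as in FL.

**Theorem 1.** *For all environments, objective weights, loss weights $p$, and information budgets $B_1,\dots,B_n>0$, the optimal rate is $V/t$, with absolute constants. The protocol in (U) knows the environments only through their density ratios.*

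Both halves of the proof use the weights $H(s)=\Sigma_Q(s)^\dagger F(s)$ at an optimal $Q$, after a small regularization.

**Weights as a protocol.** Agent $j$ computes the sample mean $Y_j$ of $H(s)M^T$ and posts $Q_j^{1/2}Y_j$ with Gaussian noise. The rows of $\sum_j(e_je_j^T+Q_j)Y_j$ are unbiased for the weighted residuals. The only private term in row $i$ belongs to agent $i$.

**Weights as a hard instance.** We perturb the system in the directions given by the rows of $H$. Optimality of $Q_j$ says that no other use of agent $j$'s budget captures more of these directions. Lemma 2 extends this conclusion to nonlinear and interactive messages.

## 5 Introducing bits: Quantization around anchors

Information cost charges only for the randomness in a sample. A digital message must also locate its unknown mean. When all agents can estimate the same quantities, one agent can post an *anchor* for each, and the others encode only their differences from it.

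**Theorem 2.** *Suppose $1/\Gamma\le\rho^i\le\Gamma$ for all $i$, the matrix $\mathbb E_{\mu^0}[\rho\rho^T]$ is public, and $t\ge(\Gamma N)^{C_0}$. With $B\ge C_1d\log t$ bits per agent, where $C_1$ is absolute, the optimal rate is (3), with constants depending only on $\Gamma$. Three rounds suffice.*

When the helpers' environments do not overlap, anchors cannot be shared, and the two costs separate.

**Theorem 3.** *Let $\lambda=1/3$ and let $L$ be an integer with $1\le L\le\min\{d,n/2\}$. There are environments, objective weights, and loss weights for which:*

*(i) with $B\in[d,Ld]$ nats per agent, one protocol has $\mathcal L\le CLd/(nBt)$ on all of $\mathcal P_\lambda$;*

*(ii) with any budget of $B$ bits per agent, every protocol has $\mathcal L\ge c\,16^{-B/(Ld)}/(Lt)$ on some system in $\mathcal P_\lambda$.*

Take $L=d=\sqrt n$ with $n$ large. Reaching a small constant times $1/(Lt)$ then takes $O(d)$ nats but at least $d\sqrt n$ bits. For $L=1$, the construction is an instance of the "free ride" of Zhang and Azizan, with one agent at the center of mutually disjoint peers. There $d$ nats give linear speedup, while $d$ bits give only constant speedup.

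## 6 Discussion

### 6.1 Affinity-based variance reduction revisited

One explicit choice of $Q$ recovers the dependence on $\delta$.

**Proposition 3.** *Suppose $1\le k\le n$ and $\rho^i\le\Gamma$ for all $i$, which always holds with $\Gamma=n$. Then*
$$
V\le C\lambda^{-4}\Big(\frac1n+\delta_{\rm env}\min\Big\{1,\frac\Gamma k\Big\}+\frac{\delta_{\rm obj}^2}k\Big).
$$

For fixed $\lambda$, this and Example 1 identify $\max\{n^{-1},\delta\}$ as the optimal worst-case factor at the budget of ordinary FL. AffPCL itself reveals all of its states, so our small-budget lower bounds do not constrain that algorithm.

### 6.2 Scope

The exponent $C_0$ is not optimized. The rates are specific to the environments and solutions, but worst-case over noise with $\|M\|\le1$. They therefore do not capture gains from small or well-aligned noise.

Our protocols use public objective weights. An agent that observes $\Phi$ and $\Phi\theta^i$ can solve for $\theta^i$ once its sample mean of $\Phi$ is invertible. Making the weights public only strengthens the lower bounds.

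## 7 Conclusion and future directions

Program (4) gives the optimal trade-off between information and error in personalized collaborative learning, and for bounded ratios it reduces to the affinity rank. Three questions remain: (i) the optimal number of bits for arbitrary environments, which by Theorem 3 is not given by (4); (ii) small samples; and (iii) Markovian observations.

# Appendix

**Organization.** Appendix A collects tools. Appendices B and C prove the two halves of Theorem 1. Appendix D derives the propositions, and Appendix E proves Theorems 2 and 3.

We write $\mathrm{poly}$ for a quantity bounded by $N^a$, and $\mathrm{neg}$ for one bounded in absolute value by $N^at^{-b}$. Here $a,b>0$ are absolute and do not depend on $C_0$. Only finitely many exponent pairs occur, so a large $C_0$ makes every $\mathrm{neg}$ smaller than any prescribed power of $1/N$.

## A Preliminary lemmas

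**Lemma 1 (Board).** *Fix a system.*

*(a) Given the board at any time, $X_1,\dots,X_n$ are independent.*

*(b) $I(X_j;\Pi)$ is the sum, over the messages of agent $j$, of $I(X_j;\text{message}\mid\text{preceding board})$.*

*(c) A prefix-free message contributes at most $\ln2$ times its expected length. A message $Y+\tau\xi$, with $\xi$ fresh standard Gaussian noise and $\tau$ determined by the board, contributes at most $\mathbb E[\|Y-y\|^2/(2\tau^2)]$ for any function $y$ of the board.*

*Proof.* Conditioning on a message of agent $j$ changes only the $j$-th factor of a product law, which gives (a) by induction. By (a), that message carries no conditional information about any other sample, so the chain rule gives (b). For (c), entropy is at most expected code length. Also, mutual information is at most the expected divergence from any fixed output law, here $\mathcal N(y,\tau^2I)$. ∎

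**Lemma 2 (Information limits conditional means).** *Let $S$ be a sum of $t$ i.i.d. centered vectors with norm at most $\beta$ and covariance at most $vI$, where $v>0$. Then $\mathbb E\|S\|^4\le3t^2\beta^4$. If $S$ is a function of $X$, then for any $\Pi$,*
$$
\mathbb E\|\mathbb E[S\mid\Pi]\|^2\le4tv\,I(X;\Pi)+\beta^6/v^2 .
$$

*Proof.* Expanding $\mathbb E\|S\|^4$ leaves at most $3t^2$ nonzero terms, each at most $\beta^4$.

Since $e^x\le1+x+x^2$ on $[-1,1]$, we have $\log\mathbb Ee^{\langle u,S\rangle}\le tv\|u\|^2$ for $\|u\|\le1/\beta$. Put $w=\mathbb E[S\mid\Pi]$ and $D=\mathrm{KL}(P_{X\mid\Pi}\|P_X)$. For such $u$, the Donsker–Varadhan inequality gives $\langle u,w\rangle\le D+tv\|u\|^2$.

If $\|w\|\le2tv/\beta$, the choice $u=w/(2tv)$ gives $\|w\|^2\le4tvD$. Otherwise $\|w\|^2\le\beta^2\|w\|^4/(2tv)^2$. Take expectations and use $\mathbb E\|w\|^4\le\mathbb E\|S\|^4$. ∎

Whenever the columns of $F$ lie in the range of $\Sigma\succeq0$,
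$$
\langle F,\Sigma^\dagger F\rangle=\sup_H\{2\langle H,F\rangle-\langle H,\Sigma H\rangle\}. \tag{5}
$$
This applies in (4), because $\Sigma_Q\succeq\operatorname{diag}(\rho)$. The right side is convex and decreasing in $\Sigma$, and subadditive in the pair $(F,\Sigma)$. Define
$$
\phi(Q)=\mathbb E_{\mu^0}\langle F,(\Sigma_Q+\epsilon I)^{-1}F\rangle,\qquad V_\epsilon=\min_{\mathcal Q}\phi .
$$

**Lemma 3 (Regularization).**

*(a) $V\ge\operatorname{tr}K/(2n)\ge1/(2n)$, and $V/2\le V_\epsilon\le V$.*

*(b) $H=(\Sigma_Q+\epsilon I)^{-1}F$ satisfies $\|H(s)\|_F\le N$, and $\nabla_{Q_j}\phi=-\mathbb E_{\mu^j}[HH^T]$.*

*(c) $\phi$ and $V_\epsilon$ are $\mathrm{poly}$-Lipschitz in $(z^i)_i$ on the set $\max_i\|z^i\|\le2/\lambda$.*

*Proof.* The lower bounds on $V$ follow from $\Sigma_Q\preceq2nI$, $\mathbb E_{\mu^0}(\rho^i)^2\ge1$, and $\|z^i\|\ge1$. By (5), $V_\epsilon\le V$. The matrices $Q_j'=(Q_j+\frac\epsilon nI)/2$ are feasible and satisfy $\Sigma_{Q'}\succeq(\Sigma_Q+\epsilon I)/2$, so $V\le2V_\epsilon$.

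Next, $\|F\|_F\le2n/\lambda$ and $\|(\Sigma_Q+\epsilon I)^{-1}\|\le1/\epsilon$. This bounds $H$ and justifies differentiating under the expectation. It also gives (c), since $F$ is linear in $z$. ∎

## B Analysis of the lower bound

Fix a reference $M_0$. In this section, $z^i$, $F$, and $V_\epsilon$ refer to $M_0$.

**Step 1: Optimality conditions.** Let $Q$ minimize $\phi$. Let $H$ be as in Lemma 3, with rows $h_i$, and put $G_j=\mathbb E_{\mu^j}[HH^T]$. First-order optimality in $Q_j$ gives
$$
\gamma_j:=\operatorname{tr}(Q_jG_j)=\max\{\operatorname{tr}(Q'G_j):0\preceq Q'\preceq I,\ \operatorname{tr}Q'\le k_j\}. \tag{6}
$$
Moreover,
$$
V_\epsilon=\mathbb E_{\mu^0}\langle H,F\rangle=\mathbb E_{\mu^0}\langle H,(\Sigma_Q+\epsilon I)H\rangle\ge\sum_j\big((G_j)_{jj}+\gamma_j\big). \tag{7}
$$

**Step 2: The hard family.** Let $W=[W_1\ \ W_2]$ consist of two independent uniform signed permutation matrices. Then $\|W\|=\sqrt2$, and the entries of $W$ are centered and uncorrelated with variance $1/d$.

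Put $Z=H(s)W^T$. For $\vartheta\in[-t^{-1/4},t^{-1/4}]^{n\times d}$, define $P_\vartheta$ by $M=M_0(s)+W/4$, where, given $s$, the matrix $W$ has density $1+\langle\vartheta,Z\rangle$ relative to the uniform law. This density is $1+\mathrm{neg}\in[\frac12,\frac32]$, and $\|M\|\le1$. Also,
$$
\mathbb E_\vartheta[M\mid s]=M_0(s)+\frac1{4d}\vartheta^TH(s). \tag{8}
$$
So $P_\vartheta\in\mathcal P_\lambda$, and its conditional mean is within $t^{-1/5}$ of $M_0$.

The score of one observation is $Z/(1+\langle\vartheta,Z\rangle)$. It is centered and has norm at most $3N$. For agent $j$, its covariance is
$$
\mathbb E_{\vartheta=0}\Big[\frac{Z\otimes Z}{1+\langle\vartheta,Z\rangle}\Big]\preceq\frac2d\,G_j\otimes I_d. \tag{9}
$$

**Step 3: What one agent can convey.** Fix $\vartheta$. Let $S_j\in\mathbb R^{n\times d}$ be the score of $X_j$, and let $w_j=\mathbb E_\vartheta[S_j\mid\Pi]$. We claim that
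$$
\mathbb E\|w_j\|_F^2\le t(10\gamma_j+\mathrm{neg}). \tag{10}
$$
If $k_j\ge n$, then $\gamma_j=\operatorname{tr}G_j$, and (9) with Jensen's inequality suffices.

Otherwise, let $E$ project onto the eigenvectors of $G_j$ with eigenvalue above $\gamma_j/k_j$. If $\operatorname{rank}E>k_j$, the matrix $(k_j/\operatorname{rank}E)E$ would contradict (6). Hence $E$ is feasible in (6), and
$$
\mathbb E\|Ew_j\|_F^2\le2t\operatorname{tr}(EG_j)\le2t\gamma_j .
$$
By (9), the summands of $(I-E)S_j$ have covariance at most $vI$ with $v=2\gamma_j/B_j+t^{-1/4}$. Since $B_j<nd$, Lemma 2 gives
$$
\mathbb E\|(I-E)w_j\|_F^2\le8t\gamma_j+4nd\,t^{3/4}+(3N)^6t^{1/2}.
$$
Adding the two bounds proves (10).

**Step 4: What the agents receive.** The channel from the samples to $\Pi$ does not depend on $\vartheta$. So the likelihood ratio of $(X_i,\Pi)$ against $\vartheta=0$ is a conditional expectation of the full likelihood ratio. It is a positive polynomial in $\vartheta$ with bounded coefficients, which justifies the differentiations below. By Lemma 1(a), its score is
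$$
\mathbb E_\vartheta\Big[\sum_jS_j\,\Big|\,X_i,\Pi\Big]=S_i+\sum_{j\ne i}w_j .
$$
These summands are uncorrelated. Indeed, by conditional independence, each cross moment equals the corresponding cross moment of two distinct $S_j$, which is zero.

Let $\mathcal I_{ia}(\vartheta)$ be the Fisher information of $(X_i,\Pi)$ for the coordinate $\vartheta_{ia}$. By (7), (9), and (10),
$$
\sum_{i,a}\mathcal I_{ia}(\vartheta)\le2t\sum_i(G_i)_{ii}+\sum_j\mathbb E\|w_j\|_F^2\le t(10V_\epsilon+\mathrm{neg}). \tag{11}
$$

**Step 5: Sensitivity of the solutions.** Put $\psi^i(\vartheta)=\bar A_0^ix_*^i(\vartheta)$. Differentiating $\bar M^i_\vartheta z^i(\vartheta)=0$ and using (8) gives
$$
\frac{\partial\psi_a^i}{\partial\vartheta_{ia}}
=-\frac1{4d}\big[\bar A_0^i(\bar A^i_\vartheta)^{-1}\big]_{aa}\big\langle\mathbb E_{\mu^i}h_i,z^i(\vartheta)\big\rangle
=-\frac1{4d}\langle\mathbb E_{\mu^i}h_i,z^i\rangle+\mathrm{neg}.
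$$
Therefore, by (7),
$$
\sum_{i,a}\sqrt{p_i}\,\frac{\partial\psi^i_a}{\partial\vartheta_{ia}}=-\frac{V_\epsilon}4+\mathrm{neg}. \tag{12}
$$

**Step 6: The van Trees argument** (Gill and Levit, 1995). Give the coordinates of $\vartheta$ independent priors with density $t^{1/4}\cos^2(\pi t^{1/4}x/2)$. This density vanishes at the endpoints and has Fisher information $\pi^2\sqrt t$.

Let $\ell_{ia}$ be the derivative in $\vartheta_{ia}$ of the joint log-density of $(\vartheta,X_i,\Pi)$, and put $\hat\psi^i=\bar A_0^i\hat x^i$. We may assume the Bayes risk is finite. Integration by parts, and the fact that the score is centered, give
$$
\mathbb E[(\hat\psi^i_a-\psi^i_a)\ell_{ia}]=\mathbb E\frac{\partial\psi^i_a}{\partial\vartheta_{ia}},\qquad
\mathbb E\ell_{ia}^2=\mathbb E\mathcal I_{ia}+\pi^2\sqrt t .
$$
Multiply the first identity by $\sqrt{p_i}$, sum over $(i,a)$, and apply Cauchy–Schwarz. With (11), (12), and $V_\epsilon\ge1/(4n)$,
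$$
\sum_ip_i\mathbb E\|\hat\psi^i-\psi^i\|^2\ge\frac{(V_\epsilon/4+\mathrm{neg})^2}{t(10V_\epsilon+\mathrm{neg})}\ge\frac{V_\epsilon}{200t}.
$$
Finally, $\|\bar A^i_\vartheta y\|\ge(1-\mathrm{neg})\|\bar A_0^iy\|$ for all $y$. So some $\vartheta$ has $\mathcal L(P_\vartheta)\ge V(M_0)/(500t)$. Lemma 3(a) and (c) give $V(P_\vartheta)\le3V(M_0)$. This proves (L) in Theorem 1. ∎

## C Analysis of matrix importance correction

Split each sample into four blocks of size $m=\lfloor t/4\rfloor$.

### C.1 Reduction to residual estimation

Let $\hat M^i=[\hat A^i\ \ \hat\Phi^i]$ be the mean of the first block, and let $\eta=\max_i\|\hat M^i-\bar M^i\|$. The moment bound in Lemma 2 gives $\mathbb E\eta^4\le\mathrm{poly}/t^2$.

Set $J_i=(\hat A^i)^{-1}$ if $\sigma_{\min}(\hat A^i)\ge\lambda/2$, and $J_i=0$ otherwise. Put $x_0^i=J_i\hat\Phi^i\theta^i$. Then
$$
\|I-\bar A^iJ_i\|\le2\eta/\lambda,\qquad \|x_0^i-x_*^i\|\le4\eta/\lambda^2. \tag{13}
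$$
In the first case this follows from $I-\bar A^iJ_i=(\hat A^i-\bar A^i)J_i$ and $x_0^i-x_*^i=-J_i(\hat M^i-\bar M^i)z^i$. In the second it follows from $\eta>\lambda/2$.

A *pilot* is a public vector $\tilde x^i$ with $\|\tilde x^i\|\le1/\lambda$ and $\mathbb E\|\tilde x^i-x_*^i\|^4=\mathrm{neg}$. Tildes denote quantities computed from $\tilde z^i=(\tilde x^i,-\theta^i)$. With the pilots held fixed, let $g=\mathbb E_{\mu^0\otimes P}[\tilde F(s)M^T]$. Its rows are $g_i=\sqrt{p_i}\,\bar A^i(\tilde x^i-x_*^i)$.

**Lemma 4 (One-step correction).** *Suppose agent $i$ can compute row $i$ of a matrix $\hat g$ with $\mathbb E[\|\hat g-g\|_F^2\mid\mathcal F]\le U/t$. Suppose $\mathcal F$ contains the first blocks and the pilots, and $\mathbb EU^2\le\mathrm{poly}$. Then the outputs $\hat x^i=\tilde x^i-J_i\hat g_i/\sqrt{p_i}$, for $p_i>0$, satisfy $\mathcal L\le(4\mathbb EU+\mathrm{neg})/t$.*

*Proof.* We have
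$$
\sqrt{p_i}\,\bar A^i(\hat x^i-x_*^i)=(I-\bar A^iJ_i)g_i-\bar A^iJ_i(\hat g_i-g_i).
$$
By (13),
$$
\mathcal L\le\frac8{\lambda^2}\mathbb E[\eta^2\|g\|_F^2]+\frac4t\,\mathbb E\Big[\Big(1+\frac{4\eta^2}{\lambda^2}\Big)U\Big].
$$
By Cauchy–Schwarz, both terms containing $\eta$ are $\mathrm{neg}/t$. ∎

### C.2 Proof of the upper bound in Theorem 1

Each stage uses one block. All information costs are computed with Lemma 1.

**Stage 1: Pilots.** Agent $i$ posts $x_0^i+t^{-1/4}\xi$. Its projection onto the ball of radius $1/\lambda$ is a pilot by (13). The cost is at most $\sqrt t\,\mathbb E\|x_0^i-x_*^i\|^2=\mathrm{neg}$.

**Stage 2: Choosing $Q$.** We use the following result of Nemirovski et al. (2009, Section 2.2). Consider a convex function on a compact convex set of diameter at most $D$, with unbiased stochastic gradients of second moment at most $G^2$. After $T$ projected gradient steps of size $D/(G\sqrt T)$, the average iterate has expected suboptimality at most $DG/\sqrt T$.

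Apply this to $\tilde\phi$ on $\mathcal Q$ with $T=\lceil t^{1/4}\rceil$. At each step, every agent averages the gradient of the integrand of $\tilde\phi$ over $\lfloor m/T\rfloor$ fresh states, and posts it with standard Gaussian noise. The average over agents is unbiased, and $D,G\le\mathrm{poly}$. By Lemma 3, the resulting public $Q$ satisfies
$$
\mathbb E\tilde\phi(Q)\le V+\mathrm{neg}. \tag{14}
$$
The cost is at most $\mathrm{poly}\cdot T^2/m=\mathrm{neg}$.

Now put
$$
Q_j^\epsilon=Q_j+\tfrac\epsilon nI,\qquad C_j=e_je_j^T+Q_j^\epsilon,\qquad H=(\Sigma_Q+\epsilon I)^{-1}\tilde F .
$$
Then $C_j\preceq3I$ and $\operatorname{tr}Q_j^\epsilon\le2k_j$. Moreover,
$$
\sum_j\rho^jC_jH=\tilde F,\qquad \sum_j\mathbb E_{\mu^j}\langle H,C_jH\rangle=\tilde\phi(Q). \tag{15}
$$

**Stage 3: Noise levels.** Let $v_j=\mathbb E_{\mu^j}\langle H,Q_j^\epsilon H\rangle$, so that $\sum_jv_j\le\tilde\phi(Q)$. Agent $j$ posts its empirical estimate of $v_j$ plus $t^{-1/4}\xi$, at cost $\mathrm{neg}$. Write this message as $v_j+\Delta_j$, where $\mathbb E\Delta_j^2=\mathrm{neg}$. Set $\hat v_j=(v_j+\Delta_j)_++n^{-2}$. Then
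$$
v_j/\hat v_j\le1+n^2|\Delta_j|,\qquad \hat v_j\le v_j+|\Delta_j|+n^{-2}. \tag{16}
$$

**Stage 4: Reports.** Let $Y_j$ be the mean of $H(s)M^T$ over the last block. Agent $j$ posts
$$
O_j=(Q_j^\epsilon)^{1/2}Y_j+\tau_j\xi_j,\qquad \tau_j^2=\hat v_j/(mB_j).
$$
Since $\|M\|\le1$, the first term has conditional variance at most $v_j/m$. The cost is therefore at most $\frac12B_j\,\mathbb E[v_j/\hat v_j]\le\frac12B_j(1+\mathrm{neg})$. Because $B_j\ge1/N$, the four stages together cost at most $B_j$.

Define
$$
\hat g=\sum_j\big(e_je_j^TY_j+(Q_j^\epsilon)^{1/2}O_j\big)=\sum_jC_jY_j+\sum_j\tau_j(Q_j^\epsilon)^{1/2}\xi_j .
$$
Agent $i$ can compute row $i$. Let $\mathcal F$ be generated by the first three stages. By (15), $\mathbb E[\hat g\mid\mathcal F]=g$. By independence and $C_j^2\preceq3C_j$,
$$
\mathbb E[\|\hat g-g\|_F^2\mid\mathcal F]\le\frac{3\tilde\phi(Q)}m+\sum_j\tau_j^2\,d\operatorname{tr}Q_j^\epsilon\le\frac{3\tilde\phi(Q)+2\sum_j\hat v_j}m .
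$$
Apply Lemma 4 with $U=24\tilde\phi(Q)+16\sum_j\hat v_j$. By (14), (16), and $V\ge1/(2n)$, we have $\mathbb EU\le72V+\mathrm{neg}$. Hence $\mathcal L\le CV/t$. ∎

## D Analysis of the budgeted variance

**Proof of Proposition 1.** Taking $Q_j=e_ie_i^T$ gives $V\le\operatorname{tr}K/n$. Lemma 3 gives $V\ge\operatorname{tr}K/(2n)$. Apply Theorem 1. ∎

**Proof of Proposition 2.** Write $K=\sum_l\sigma_l^2u_lu_l^T$ with $\sigma_l>0$ and orthonormal $u_l$. Put $\alpha_l=\min\{1,k\sigma_l/\operatorname{tr}K^{1/2}\}$, and take every $Q_j=\sum_l\alpha_lu_lu_l^T$. Then $\Sigma_Q\succeq nQ_1$, and the columns of $F$ lie in the range of $K$ almost surely. So
$$
V\le\sum_l\frac{\sigma_l^2}{n\alpha_l}\le\frac{\operatorname{tr}K}n+\frac{(\operatorname{tr}K^{1/2})^2}{nk}. \tag{17}
$$

Conversely, for any feasible $Q$, let $S=I+\sum_jQ_j$. Then $\Sigma_Q\preceq\Gamma S$ and $\operatorname{tr}S\le2nk$. By (5) and Cauchy–Schwarz,
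$$
\mathbb E_{\mu^0}\langle F,\Sigma_Q^\dagger F\rangle\ge\frac{\operatorname{tr}(KS^{-1})}\Gamma\ge\frac{(\operatorname{tr}K^{1/2})^2}{2\Gamma nk}.
$$
With Lemma 3(a), this gives $V\ge\operatorname{tr}K\,(1+r/k)/(4\Gamma n)$. Apply Theorem 1. ∎

**Proof of Proposition 3.** Let $u=(\sqrt{p_i})_i$ and $Q_j=\frac12uu^T+\frac k{2n}I$. This choice is feasible, and $\Sigma_Q=\frac n2uu^T+\operatorname{diag}(\rho^i+k/2)$. Split $F$ into $u(z^1)^T$ and a remainder. Subadditivity in (5) gives
$$
V\le\frac{2\|z^1\|^2}n+\sum_ip_i\Big(2\|z^i\|^2\,\mathbb E_{\mu^0}\frac{(\rho^i-1)^2}{\rho^i+k/2}+\frac{4\|z^i-z^1\|^2}k\Big).
$$
For the middle term, use $|\rho^i-1|/(\rho^i+k/2)\le2\min\{1,\Gamma/k\}$ and $\mathbb E_{\mu^0}|\rho^i-1|\le2\delta_{\rm env}$. For the last term, the identity
$$
\bar A^i(x_*^i-x_*^1)=\bar\Phi^i(\theta^i-\theta^1)-(\bar M^i-\bar M^1)z^1
$$
gives $\|z^i-z^1\|\le4(\delta_{\rm obj}+\delta_{\rm env})/\lambda^2$. Finally, $\delta_{\rm env}^2/k\le\delta_{\rm env}\min\{1,\Gamma/k\}$. ∎

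## E Analysis of bit protocols

### E.1 Proof of Theorem 2

Statement (L) follows from Proposition 2 and Lemma 1. For (U), let $\mathrm{poly}$ and $\mathrm{neg}$ refer to $\Gamma N$.

We round vectors to the grid $\sqrt{\Gamma/(md)}\,\mathbb Z^d$, randomly and without bias. Rounding adds variance at most $\Gamma/(4m)$. An integer $w$ has a prefix-free encoding of length $O(\log(2+w^2))$. By Jensen's inequality, the rounding of a random vector $y$ therefore has expected length
$$
O\big(d\log(2+m\,\mathbb E\|y\|^2/\Gamma)\big). \tag{18}
$$

**Round 1: Pilots.** Agent $i$ projects $x_0^i$ onto the ball of radius $1/\lambda$ and posts the nearest point of a $t^{-1/4}$-net of that ball. This is a pilot and takes $O(d\log t)$ bits.

Everyone can now compute $\tilde K=\sum_l\sigma_l^2u_lu_l^T$, with at most $n$ terms and $\sigma_l>0$. Put $f_l=\tilde F^Tu_l/\sigma_l$ and $y_l=\mathbb E_{\mu^0\otimes P}[Mf_l(s)]$. Then
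$$
\mathbb E_{\mu^0}\|f_l\|^2=1,\qquad \|y_l\|\le1,\qquad g=\sum_l\sigma_lu_ly_l^T .
$$
Any agent $j$ can estimate $y_l$ by the mean of $Mf_l(s)/\rho^j(s)$ over a fresh block. This estimate is unbiased and has variance at most $\Gamma/m$.

**Round 2: Anchors.** Agent $l$ posts the rounding $a_l$ of its second-block estimate of $y_l$. By (18), this takes $O(d\log t)$ bits.

**Round 3: Reports.** Put $k'=B/(C_1d)$ and
$$
n_l=\big\lceil n\min\{1,k'\sigma_l/\operatorname{tr}\tilde K^{1/2}\}\big\rceil .
$$
Assign each direction $l$ to $n_l$ distinct agents, going through the agents cyclically. Since $\sum_ln_l\le n(k'+1)$, each agent receives at most $k'+2$ directions.

For each assigned $l$, an agent posts the rounding of its third-block estimate minus $a_l$. This difference has second moment at most $3\Gamma/m$, so it takes $O(d)$ bits. The total per agent is $O(d\log t+dk')$, which is at most $B$ for large $C_1$.

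Let $\hat y_l$ be $a_l$ plus the average report for $l$, and let $\hat g=\sum_l\sigma_lu_l\hat y_l^T$. Given the first two rounds and their blocks, $\hat y_l$ is unbiased with variance at most $2\Gamma/(mn_l)$. The $u_l$ are orthonormal, so as in (17),
$$
\mathbb E[\|\hat g-g\|_F^2\mid\mathcal F]\le\frac{2\Gamma}{mn}\Big(\operatorname{tr}\tilde K+\frac{(\operatorname{tr}\tilde K^{1/2})^2}{k'}\Big).
$$
The quantities $\sqrt{\operatorname{tr}K}$ and $\operatorname{tr}K^{1/2}$ are the Hilbert–Schmidt and nuclear norms of the map $u\mapsto F^Tu$ from $\mathbb R^n$ into $L^2(\mu^0)$. Both are thus $\mathrm{poly}$-Lipschitz in $z$. Replacing $\tilde K$ by $K$ changes the expectation of the bracket by $\mathrm{neg}$, and Lemma 4 completes the proof. ∎

### E.2 Proof of Theorem 3

Call agents $1,\dots,L$ *centers*, and call the other $h=n-L\ge n/2$ agents *helpers*. There is one state per helper, and each helper always observes its own state. Every center has the uniform environment on these states. Center $i$ has $\theta^i=e_i$, the helpers' objectives are arbitrary, and $p$ is uniform on the centers.

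*(i)* Let every $Q_j$ be $k/L$ times the projection onto the first $L$ coordinates. The centers have $\rho^i\equiv1$, so (5) gives $V\le\max_i\|z^i\|^2\,L/(nk)$. Apply Theorem 1.

*(ii)* Put $a^2=hd/(Lt)$. For each state $s$, let $\vartheta_s\in\mathbb R^{d\times d}$ have independent uniform entries on $[-a/2,a/2]$ in its first $L$ columns, and zeros elsewhere. These matrices are independent across states, and there are $D=hLd$ random entries in total.

At state $s$, set $A=I/3$ and $\Phi=(I+W)/3$. Here $W$ is a signed permutation matrix with density $1+\langle\vartheta_s,W\rangle$ relative to the uniform law. This defines a system in $\mathcal P_\lambda$, because $t\ge Lhd$ implies $|\langle\vartheta_s,W\rangle|\le La/2\le\frac12$. The centers' solutions are
$$
x_*^i=e_i+\frac1{hd}\sum_s\vartheta_se_i .
$$

Let $X_c$ denote the samples of all centers. We bound mutual information by the divergence from the law at $\vartheta=0$, and that divergence by $\chi^2$ for each observation. This gives
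$$
I(\vartheta;X_c)\le Lt\cdot\mathbb E\|\vartheta_s\|_F^2/d\le L^2ta^2=D .
$$
The messages add at most $nB\ln2$. So the differential entropy of $\vartheta$ given $(X_c,\Pi)$ is at least $D\ln a-D-nB\ln2$. Gaussians maximize entropy for a given second moment, which yields
$$
\sum_s\mathbb E\big\|\vartheta_s-\mathbb E[\vartheta_s\mid X_c,\Pi]\big\|_F^2\ge\frac{Da^2}{2\pi e^3}\,4^{-nB/D}. \tag{19}
$$

The likelihood of $X_c$ factors over states. Hence, given $X_c$, the pairs consisting of $\vartheta_s$ and the sample of helper $s$ are independent. The induction in Lemma 1(a) shows that they remain independent given $(X_c,\Pi)$. The left side of (19) is therefore the smallest mean squared error for estimating $\sum_s\vartheta_s$ from $(X_c,\Pi)$.

The centers' outputs are functions of $(X_c,\Pi)$. Using $Da^2=h^2d^2/t$ and $n\le2h$, we obtain
$$
\mathbb E_\vartheta\,\mathcal L\ge\frac1{9Lh^2d^2}\cdot\frac{Da^2}{2\pi e^3}\,4^{-nB/D}\ge\frac{16^{-B/(Ld)}}{18\pi e^3\,Lt}.
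$$
Some $\vartheta$ attains at least this average. ∎
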